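# Which Directions Can a Gradient Aggregation Rule Protect under Gaussian Noise?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can strong Byzantine resilience be extended beyond the coordinate axes? We study one aggregation step with $n$ workers, of which at most $f$ are Byzantine ($1\le f\le n/4$), when the correct gradients are Gaussian with identity covariance in dimension $d$. Let $T$ be any compact symmetric set of directions, with Gaussian width $w$ and radius $r$. We prove that every gradient aggregation rule can be forced to make, along some direction of $T$ fixed in advance, an expected error of order at least
$$\frac wn\,\min\Big\{\sqrt f,\ \frac{f}{\ln(2d)}\Big\}.$$
A simple rule has error $O(w\sqrt f/n+r)$ along every direction of $T$. Without attackers, its slowdown relative to averaging, measured in mean squared error, is at least $1-(f/n)^{2f}$.

Hence, when $f\ge\ln^2(2d)$, the error along $T$ can be held at the noise level of one correct worker if and only if $w=O(rn/\sqrt f)$. The logarithm is necessary: for large $d$ and $f\ln^2d\le n\le d^{1/8}$, we construct a set $T$ and a rule with error $O(fw/(n\ln d))$.

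## I. Introduction

In distributed stochastic gradient descent (SGD), a server combines the vectors of $n$ workers through a *gradient aggregation rule* (GAR). Averaging lets a single Byzantine worker dictate the update. Krum [2] prevents this by comparing Euclidean distances. In dimension $d$, however, correct gradients are already about $\sqrt d$ standard deviations apart, and an attacker can spend this whole margin on one coordinate [3].

El-Mhamdi, Guerraoui and Rouault [1] therefore ask for *strong* Byzantine resilience: on each coordinate, the expected error should be comparable to the noise of a correct worker. They propose multi-Bulyan for this purpose, with a stated slowdown of about $(n-2f)/n$ relative to averaging.

Their motivation is that an attacker may push the model towards a bad optimum. Such an optimum need not lie along an axis. The harmful direction could involve a few coordinates, be a rank-one change of a weight matrix, or be the gradient of one of many candidate backdoors. We therefore ask which sets of directions a GAR can protect.

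For Gaussian gradients with known covariance and $\ln^2(2d)\le f\le n/4$, we answer this for every set. A set of unit directions can be protected exactly when its *Gaussian width* $w$ is $O(n/\sqrt f)$. In particular, any $\exp(n^2/f)$ unit directions can be protected, and no more than $\exp(O(n^2/f))$ well-separated ones can. The main result is the lower bound (Theorem 2). It holds for every $f\ge1$ and assumes no symmetry, continuity or efficiency of the rule.

Some condition on $f$ is unavoidable. The axes have width of order $\sqrt{\ln d}$, yet the coordinate-wise median protects them with four workers in every dimension. This is possible because strong resilience fixes the direction *before* taking the expectation. We show that, above the noise level, any such gain over the width is at most a factor of order $1+\ln d/\sqrt f$. We also show that this factor is attained for large $d$ and $f\ln^2d\le n\le d^{1/8}$ (Theorem 3). The width is thus the right measure for all sets from $f\asymp\ln^2d$ on, and not before.

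Most work on GARs measures the error in Euclidean norm [4], [5], including the recent analysis of multi-Krum [6]. General norms have been studied in robust statistics. Improving on Lugosi and Mendelson [7], Depersin and Lecué [8] showed that the largest error over a set of directions has minimax order $w/\sqrt n$. That error is sampling noise: it is present without any attacker, and it occurs along a direction that depends on the sample. It gives no lower bound along a fixed direction, where the width term turns out to be smaller by a factor $\sqrt{f/n}$ or more.

The closest result is due to Iverson, Kamath, Mouzakis and Smith [9]. They prove that changing $f$ samples moves any accurate Gaussian mean estimator by $\Omega((f+\sqrt{fd})/n)$ in Euclidean norm, for large $n$. They match this up to logarithms using an estimator of Chen, Ding, Majid and McKelvie [10]. Their dimension term comes from the Efron–Stein inequality and relies on the Euclidean structure. As the median shows, a bound along fixed directions cannot be obtained by simply replacing $\sqrt d$ with $w$.

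Our proofs borrow several ideas. Fitting a vector to one-dimensional trimmed means comes from [8], [11]. Controlling sums over small subsets comes from [12], and returning the plain average on clean inputs appears in [9]. The upper bound is a short combination of these. The lower bound truncates a Hermite expansion at degree about $\ln d$, as in the proof of Pisier's $K$-convexity inequality [13] by Bourgain and Milman [14] (see [15]). Used as it stands, that argument loses a factor $\ln d$ whatever $f$ is. The new step, Lemma 3, uses the server's ignorance of *who* is Byzantine to reduce this loss and eventually remove it. It is a form of moment matching, a device familiar from [16]. Our example adapts Bourgain's construction showing that Pisier's inequality is sharp [17].

**Paper organization.** Section II gives the model, the rule and the definitions. Section III bounds the leeway and slowdown of the rule. Section IV proves the lower bound and derives the characterization. Section V constructs the example, and Section VI discusses the scope of the results.

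## II. Background

### A. Stochastic Gradients

We consider one step of SGD, with unknown true gradient $g\in\mathbb R^d$. Worker $i$ sends $G_i\in\mathbb R^d$, and we write $G=(G_1,\dots,G_n)$. The correct vectors are independent with law $N(g,I_d)$. For a set $H$ of workers, $\bar G_H$ is the average of their vectors, and $\bar G$ is the average of all $n$.

An *attack* consists of a fixed set of at most $f$ workers and a possibly random way of choosing their vectors as a function of the correct ones. A GAR is a Borel map $A:(\mathbb R^d)^n\to\mathbb R^d$. Private coins do not help the server, since averaging over them increases none of the error measures below.

Throughout, $1\le f\le n/4$, which includes the range $n\ge4f+3$ of [1]. We set
$$\beta=\sqrt f/n,\qquad \ell=\ln(en/f).$$
The letters $c,C$ denote positive absolute constants, $\asymp$ denotes equality up to such constants, and $\|\cdot\|$ is the Euclidean norm.

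A *set of directions* is a compact set $T=-T\subset\mathbb R^d$ containing a nonzero vector. With $Z\sim N(0,I_d)$, define
$$\|x\|_T=\max_{u\in T}\langle u,x\rangle,\qquad r=\max_{u\in T}\|u\|,\qquad w=\mathbb E\|Z\|_T .$$
Considering a longest $u\in T$ gives $r\le\sqrt{\pi/2}\,w$. Since $\|\cdot\|_T$ is $r$-Lipschitz, Gaussian concentration and the Gaussian Poincaré inequality give, for $t\ge0$,
$$\Pr(\|Z\|_T>w+rt)\le e^{-t^2/2},\qquad \mathbb E\|Z\|_T^2\le w^2+r^2\le3w^2. \tag{1}$$
A known invertible covariance $\Sigma$ is handled by replacing $T$ with $\Sigma^{1/2}T$.

### B. Algorithm

For $u\in T$, let $\mathrm{tm}_u$ be the mean of the numbers $\langle u,G_i\rangle$ after the $f$ largest and the $f$ smallest have been removed. Put
$$\Delta(x)=\max_{u\in T}|\langle u,x\rangle-\mathrm{tm}_u|,\qquad \tau=\frac4n\Big(\sqrt f\,w+4rf\sqrt\ell\Big).$$

> **Algorithm 1: Guarded Mean.**
>
> 1. If $\Delta(\bar G)\le\tau$, return $\bar G$.
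> 2. Otherwise, minimize $\Delta$ over the vectors $\sum_ip_iG_i$ with $\sum_ip_i=1$ and $0\le p_i\le1/(n-f)$. Return the minimizer closest to $\bar G$.

The minimizers form a compact convex set, so the output is well defined. For finite $T$, minimizing $\Delta$ is a linear program with $n+1$ variables and $O(n+|T|)$ constraints.

### C. Byzantine Resilience

**Definition 1 (Leeway and bias).** The *leeway* and the *bias* of a GAR $A$ along $T$ are
$$L(A,T)=\sup\ \mathbb E|\langle u,A(G)-g\rangle|,\qquad \operatorname{bias}(A,T)=\sup\ |\mathbb E\langle u,A(G)-g\rangle|.$$
Both suprema are over $g\in\mathbb R^d$, $u\in T$ and all attacks. An undefined expectation counts as infinite. The *optimal leeway* is $L^*(T)=\inf_AL(A,T)$.

We say that $T$ can be *protected* if $L^*(T)=O(r)$. For $T=\{\pm e_1,\dots,\pm e_d\}$, this is the per-coordinate requirement of [1, Definition 2]. Indeed, measuring the error from a fixed correct gradient instead of from $g$ changes it by at most $r$. Rescaling the noise to total variance one then turns $O(1)$ into $O(1/\sqrt d)$. That definition also asks for convergence of SGD, which we do not study here.

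**Definition 2 (Slowdown).** The *slowdown* of $A$ is the infimum over $g$ of $\mathbb E\|\bar G-g\|^2\big/\mathbb E\|A(G)-g\|^2$ when no worker is Byzantine.

Averaging $m$ fixed workers has slowdown $m/n$, in agreement with the count used in [1]. Larger values are better.

## III. Guarded Mean: Leeway and Slowdown

Fix $d\ge1$, $1\le f\le n/4$ and a set of directions $T$.

**Theorem 1 (Leeway and slowdown of Guarded Mean).** *For correct gradients with law $N(g,I_d)$, the rule $A$ of Algorithm 1 has the following properties.*

*(i) $\operatorname{bias}(A,T)\le2\tau$ and $L(A,T)\le2\tau+r/\sqrt{n-f}\le 8w\sqrt f/n+13r$.*

*(ii) Its slowdown is at least $1-(f/n)^{2f}$.*

*Proof.* For a set $H$ of at least $f$ correct workers, let
$$\Lambda_H=\max_{S\subset H,\ |S|=f}\Big\|\sum_{i\in S}(G_i-\bar G_H)\Big\|_T .$$
There are at most $\binom nf\le e^{f\ell}$ sums, and each has law $N(0,s^2I_d)$ with $s^2\le f$. By (1),
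$$\Pr\big(\Lambda_H>\sqrt f\,(w+rt)\big)\le e^{f\ell-t^2/2}.$$
Taking $t=4\sqrt{f\ell}$, and separately integrating over $t$, we get
$$\Pr(\Lambda_H>n\tau/4)\le e^{-7f\ell},\qquad \mathbb E\Lambda_H\le n\tau/4. \tag{2}$$

**Proof of (i).** Let $H$ consist of exactly $n-f$ correct workers, and fix $u\in T$. Sort the numbers $\langle u,G_i\rangle$ as $s_1\le\dots\le s_n$, and those with $i\in H$ as $y_1\le\dots\le y_{n-f}$. Then $y_i\le s_{i+f}\le y_{i+f}$ for $1\le i\le n-2f$. So $\mathrm{tm}_u$ lies between the mean of the $y_i$ without their $f$ largest and the mean without their $f$ smallest. Consequently
$$\Delta(\bar G_H)\le\frac{\Lambda_H}{n-2f}\le\frac{2\Lambda_H}n .$$
The vector $\bar G_H$ is feasible in step 2, so $\Delta(A)\le\max\{\tau,\Delta(\bar G_H)\}$. Therefore
$$\|A-\bar G_H\|_T\le\Delta(A)+\Delta(\bar G_H)\le\tau+4\Lambda_H/n .$$
By (2), the expectation of the right side is at most $2\tau$. The variable $\langle u,\bar G_H-g\rangle$ is centered and has variance at most $r^2/(n-f)$, which gives the bounds in terms of $\tau$. The last inequality uses $(f/n)\sqrt\ell\le0.387$ and $n-f\ge3$.

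**Proof of (ii).** Suppose that all workers are correct. The numbers $\langle u,G_i-\bar G\rangle$ sum to zero, so $\Delta(\bar G)\le2\Lambda_{[n]}/(n-2f)\le4\Lambda_{[n]}/n$. By (2), $A=\bar G$ except with probability at most $e^{-7f\ell}$.

By convexity, $\|A-\bar G\|^2\le\frac1{n-f}\sum_i\|G_i-\bar G\|^2$. The sum is a $\chi^2$ variable with $(n-1)d$ degrees of freedom, so its $L^2$ norm is at most $\sqrt3\,nd$. Cauchy–Schwarz and the inequality $e^{f\ell}\ge en$ give
$$\mathbb E\|A-\bar G\|^2\le\frac{4\sqrt3}3\,d\,e^{-7f\ell/2}\le\frac dn\Big(\frac fn\Big)^{2f}.$$
Finally, $A-\bar G$ depends only on the residuals $G_i-\bar G$, which are independent of $\bar G$. Hence $\mathbb E\|A-g\|^2=d/n+\mathbb E\|A-\bar G\|^2$, and (ii) follows. ∎

## IV. Arbitrary Rules: Leeway and Bias

Again $d\ge1$, $1\le f\le n/4$ and $T$ are arbitrary.

**Theorem 2 (Lower bound for every rule).** *Let the correct gradients have law $N(g,I_d)$, and let $A$ be any GAR.*

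*(i) Its leeway satisfies*
$$L(A,T)\ \ge\ c\,\frac wn\,\min\Big\{\sqrt f,\ \frac f{\ln(2d)}\Big\}.$$

*(ii) Suppose that, with no Byzantine worker, $\mathbb E\langle u,A(G)-g\rangle^2\le V^2r^2$ for all $g$ and all $u\in T$, where $V\ge1$. Then*
$$\operatorname{bias}(A,T)\ \ge\ c\,\frac wn\,\min\Big\{\sqrt f,\ \frac f{\ln(2dnV)}\Big\}.$$

The attackers will correlate their vectors with a secret key, while leaving the law of the server's input unchanged. The response of the rule is then close to a polynomial of low degree in the $n$ correlations (Lemma 1). If the rule is resilient, this polynomial recovers the common value of its arguments despite $f$ outliers. Lemmas 2 and 3 limit how accurately a polynomial can do this.

*Proof.* **The attacks.** Call $(b,v)\in\mathbb R\times\mathbb R^n$ *admissible* if $0\le b\le\beta$ and $v_i=b$ for all but at most $f$ indices.

Let $\Gamma=I_n+\beta^2\mathbf 1\mathbf 1^\top$. For $\|v\|\le1/2$, let $\mathcal N_v$ be the law of $(Y,G_1,\dots,G_n)\in(\mathbb R^d)^{n+1}$ under which the $d$ coordinates are independent, each being a centered Gaussian vector with covariance
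$$\begin{pmatrix}1&v^\top\\ v&\Gamma\end{pmatrix}.$$
This matrix is positive definite because $\Gamma\succeq I_n$ and $\|v\|<1$. Fix a Borel map $y\mapsto u(y)\in T$ with $\langle u(y),y\rangle=\|y\|_T$.

An admissible pair with $\|v\|\le1/2$ defines the following experiment.

1. Draw independent $Y,Y'\sim N(0,I_d)$. Set $g=bY+\sqrt{\beta^2-b^2}\,Y'$, and take $u(Y)$ as the target direction.
2. The workers in $H=\{i:v_i=b\}$ are correct and send independent $N(g,I_d)$ vectors. The law of $(Y,(G_i)_{i\in H})$ is then the corresponding marginal of $\mathcal N_v$.
3. The other workers draw their vectors, with fresh randomness, from the conditional law under $\mathcal N_v$ given $(Y,(G_i)_{i\in H})$.

Thus $(Y,G)\sim\mathcal N_v$. Conditionally on $(Y,Y')$, the gradient and the target are fixed, and the experiment is an attack in the sense of Section II. Moreover,
$$g\sim N(0,\beta^2I_d),\qquad \mathbb E\langle u(Y),g\rangle=bw. \tag{3}$$
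The law of $G$ does not depend on $(b,v)$. It equals the law in the experiment $(0,0)$, where all workers are correct.

Choose a basis $u_1,\dots,u_{d'}\in T$ of the span of $T$ whose parallelepiped has maximal volume. By Cramer's rule, every $u\in T$ has coefficients in $[-1,1]$ in this basis. In particular,
$$\|x\|_T\le\sum_{l\le d'}|\langle u_l,x\rangle|,\qquad d'\le d. \tag{4}$$

**Lemma 1.** *Let $F:(\mathbb R^d)^n\to\mathbb R^d$ satisfy $\mathbb E\langle u,F(G)\rangle^2\le K^2$ for all $u\in T$, under the above law of $G$. There are homogeneous polynomials $\varphi_j$ of degree $j$ on $\mathbb R^n$ such that $|\varphi_j(v)|\le dK\|v\|^j$ for all $v$, and*
$$\mathbb E_{\mathcal N_v}\langle u(Y),F(G)\rangle=\sum_{j\ge0}\varphi_j(v)\qquad\text{for }\|v\|\le1/2 .$$

*Proof.* Write $u(Y)=\sum_l\alpha_l(Y)u_l$ with $|\alpha_l|\le1$. Let $\alpha_l=\sum_{j\ge0}\alpha_{l,j}$ be the Hermite expansion in $L^2(N(0,I_d))$, grouped by total degree. Each $\alpha_{l,j}$ has $L^2$ norm at most one.

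Under $\mathcal N_v$ we have $Y=\hat Y+\sqrt{1-\rho^2}\,Z$, where $Z\sim N(0,I_d)$ is independent of $G$ and
$$\hat Y=\sum_i(\Gamma^{-1}v)_i\,G_i\sim N(0,\rho^2I_d),\qquad \rho^2=v^\top\Gamma^{-1}v\le\|v\|^2 .$$
Mehler's formula gives
$$\mathbb E[\alpha_{l,j}(Y)\mid G]=\rho^j\alpha_{l,j}(\hat Y/\rho),$$
read by continuity at $\rho=0$. This variable has $L^2$ norm at most $\rho^j$.

The polynomial $\alpha_{l,j}$ contains only monomials of degrees $j,j-2,\dots$. Also, $\hat Y$ is linear in $v$ and $\rho^2$ is a quadratic form in $v$. So $\rho^j\alpha_{l,j}(\hat Y/\rho)$ is a homogeneous polynomial of degree $j$ in $v$, whose coefficients are polynomials in $G$. Since the law of $G$ does not depend on $v$,
$$\varphi_j(v)=\sum_l\mathbb E\big[\langle u_l,F(G)\rangle\,\rho^j\alpha_{l,j}(\hat Y/\rho)\big]$$
is also homogeneous of degree $j$. Cauchy–Schwarz gives the bound on $\varphi_j$, which extends to all $v$ by homogeneity. The identity follows from the $L^2$ convergence of the Hermite expansions. ∎

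The next lemma is an interpolation formula whose weights decay both polynomially and like a Gaussian. For odd $M\ge1$, let $q$ be the probability vector on the integers $|k|\le2M$ with
$$q_k\ \propto\ (1+|k|)^{-4}e^{-k^2/(4M)} .$$
Its normalizing sum lies in $[1,2]$.

**Lemma 2.** *There is an absolute constant $C_0\ge4$ with the following property. For every odd $M$, there are smooth real functions $a_k$ on $[0,1/4]$, $|k|\le2M$, such that $|a_k'(\theta)|\le C_0q_k$ and*
$$P(\theta)=\sum_ka_k(\theta)P(k)$$
*for every univariate polynomial $P$ of degree at most $M$.*

*Proof.* Let $N=2M$, and let $\mathrm{Ch}_M$ be the Chebyshev polynomial of degree $M$. Since $M$ is odd,
$$W(x)=\big(\mathrm{Ch}_M(x/N)/x\big)^3$$
is a polynomial of degree $3M-3$. It satisfies $|W(0)|=1/8$, and $|W(k)|\le|k|^{-3}$ for $1\le|k|\le N$.

The nonzero roots of $\mathrm{Ch}_M(x/N)$ are $\pm N\sin(j\pi/M)$ for $1\le j\le(M-1)/2$, and $N\sin(j\pi/M)\ge4j$. For complex $|\theta|\le1/2$, this gives
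$$|W(\theta)|\ge\frac18\prod_{j\ge1}\Big(1-\frac1{64j^2}\Big)^3\ge\frac1{27}.$$

Let $U_k$ be the Lagrange basis for the nodes $-N,\dots,N$. On the same disc, $|U_0(\theta)|=\prod_{j\le N}|1-\theta^2/j^2|\le2$. For $k\ne0$,
$$|U_k(\theta)|=|U_0(\theta)|\,\frac{|\theta|}{|\theta-k|}\,\frac{(N!)^2}{(N-k)!\,(N+k)!}\le\frac2{|k|}\,e^{-k^2/(4M)},$$
because the ratio of factorials equals $\prod_{j=1}^{|k|}\big(1-\frac{2j-1}{N+j}\big)\le e^{-k^2/(2N)}$.

The product $PW$ has degree at most $2N$. Interpolating it gives the required identity with $a_k(\theta)=U_k(\theta)W(k)/W(\theta)$. This function is holomorphic near the disc $|\theta|\le1/2$ and bounded on it by $Cq_k$. Cauchy's estimate bounds its derivative on $[0,1/4]$ by $4Cq_k$. ∎

**Lemma 3.** *Let $M$ be odd and let $P$ be a polynomial on $\mathbb R^n$ of degree at most $M$. Suppose that $D,\delta\ge0$ and that every admissible pair, with no restriction on $\|v\|$, satisfies*
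$$|P(v)-bw|\le D+\delta\,e^{4M\|v\|^2}. \tag{5}$$
*Then, with $c_0=1/(320C_0)$,*
$$R:=D+\delta e^{M/5}\ \ge\ c_0\,\frac wn\,\min\{\sqrt f,\ f/M\}.$$

*Proof.* Set
$$p=\frac f{8n},\qquad h=\frac1{10}\min\Big\{\frac1{\sqrt f},\frac1M\Big\},\qquad\theta_*=\frac p{C_0}.$$
Let $0\le\theta\le\theta_*$, so that $\theta\le1/4$ and $h\theta\le\beta$.

*Step 1: random admissible vectors.* Suppose that at most $f$ prescribed entries of $v$ have the form $hk$, where the integers $k$ are independent and have probability mass functions at most $2q$. Suppose that the other entries equal $h\theta$. We claim that
$$\mathbb E|P(v)-h\theta w|\le R. \tag{6}$$
For one such integer $k$,
$$\mathbb Ee^{k^2/(4M)}-1\le2\sum_{j\in\mathbb Z}\frac{1-e^{-j^2/(4M)}}{(1+|j|)^4}\le\frac1M\sum_{j\ge1}\frac1{(1+j)^2}\le\frac1M .$$
As $16M^2h^2\le1$, Jensen's inequality gives
$$\mathbb Ee^{4Mh^2k^2}\le(1+1/M)^{16M^2h^2}\le e^{16Mh^2}.$$
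Since $n\theta^2\le f$, we obtain $\mathbb Ee^{4M\|v\|^2}\le e^{20Mh^2f}\le e^{M/5}$. Now (6) follows from (5).

*Step 2: a compensating minority.* Define
$$\pi_\theta(k)=q_k-\frac{1-p}p\big(a_k(\theta)-a_k(0)\big).$$
Lemma 2 gives $0\le\pi_\theta\le2q$. Applied to the constant polynomial, it gives $\sum_ka_k(\theta)=1$. So $\pi_\theta$ is a probability vector.

Put each index independently in a set $B$ with probability $p$. For $i\notin B$, let $v_i=h\theta$. For $i\in B$, let $v_i=hk_i$, with independent $k_i\sim\pi_\theta$. Consider
$$\mu(\theta)=\mathbb E\big[P(v)\,\mathbf 1\{|B|\le f-1\}\big].$$
Markov's inequality gives $\Pr(|B|\le f-1)\ge7/8$. Applying (6) conditionally on $B$, we find
$$\mu(0)\le R,\qquad\mu(\theta_*)\ge\tfrac78\,h\theta_*w-R. \tag{7}$$

*Step 3: cancellation in the derivative.* Let $v^{i\to k}$ be $v$ with its $i$-th entry replaced by $hk$. Put
$$\xi_i=\sum_ka_k'(\theta)\,P(v^{i\to k}),\qquad J_i=|B\setminus\{i\}| .$$
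Both depend only on the indices other than $i$.

The function $\mu$ is a finite sum, which we differentiate one index at a time. Index $i$ contributes in two ways.

- If $i\notin B$, the value $v_i=h\theta$ moves. By the derivative of the identity in Lemma 2, the contribution is $(1-p)\,\mathbb E[\xi_i\mathbf 1\{J_i\le f-1\}]$.
- If $i\in B$, the law $\pi_\theta$ moves. Since $p\,\partial_\theta\pi_\theta(k)=-(1-p)a_k'(\theta)$, the contribution is $-(1-p)\,\mathbb E[\xi_i\mathbf 1\{J_i\le f-2\}]$.

Only a boundary term survives:
$$\mu'(\theta)=(1-p)\sum_i\mathbb E\big[\xi_i\,\mathbf 1\{J_i=f-1\}\big].$$
Since $\sum_ka_k'=0$, we have $|\xi_i|\le C_0\sum_kq_k|P(v^{i\to k})-h\theta w|$. Condition on $B\setminus\{i\}$, of size $f-1$, and draw $k\sim q$. Then $v^{i\to k}$ has the form considered in Step 1. Hence
$$|\mu'(\theta)|\le C_0R\,n\Pr(J_1=f-1).$$
The binomial probabilities satisfy
$$np\,\Pr(J_1=f-1)=f\Pr(|B|=f)\le f\,(enp/f)^f=f\,(e/8)^f\le1 .$$
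Thus $|\mu'|\le C_0R/p$, and $\mu(\theta_*)-\mu(0)\le R$. Together with (7), this gives $h\theta_*w\le4R$, which is the claim. ∎

**Combining the lemmas.** Let $F$ satisfy the hypothesis of Lemma 1 with $K\ge\beta w$. Suppose that in all the experiments above
$$\big|\mathbb E\langle u(Y),F(G)\rangle-bw\big|\le D. \tag{8}$$
Let $P=\sum_{j\le M}\varphi_j$, and let $(b,v)$ be admissible. If $\|v\|\le1/2$, then $|P(v)-bw|\le D+dK2^{-M}$. If $t=\|v\|>1/2$, then $2\max\{1,t\}\le e^{4t^2}$, and so
$$|P(v)-bw|\le(M+2)\,dK\max\{1,t\}^M\le(M+2)\,dK\,2^{-M}e^{4Mt^2}.$$
Hence (5) holds with $\delta=(M+2)dK2^{-M}$.

Take $M$ to be the least odd integer above $C_1\ln(2dK/(\beta w))$. If the absolute constant $C_1$ is large enough, then $\delta e^{M/5}\le c_0\beta w/(2M)$. Since $\min\{\sqrt f,f/M\}\ge\sqrt f/M$, Lemma 3 yields
$$D\ \ge\ \frac{c_0}2\,\frac wn\,\min\{\sqrt f,\ f/M\}. \tag{9}$$

**Proof of (i).** Write $L=L(A,T)$. We may assume $L\le\beta w$. Let $\kappa\ge1$, and put
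$$K=6d\kappa^2\beta w,\qquad F=A\cdot\mathbf 1\{\|A\|_T\le K\}.$$
This $F$ satisfies the hypothesis of Lemma 1. In the experiment $(0,0)$, (3) and (4) give $\mathbb E\|A(G)\|_T\le dL+\beta w\le2d\beta w$. The law of $G$ is the same in all the experiments, so in each of them
$$\Pr(\|A(G)\|_T>K)\le1/(3\kappa^2).$$
For every $u\in T$,
$$|\langle u,F-g\rangle|\le|\langle u,A-g\rangle|+\|g\|_T\,\mathbf 1\{\|A\|_T>K\}.$$
Take $u=u(Y)$. By conditioning on $(Y,Y')$, the first term has expectation at most $L$. By (1), (3) and Cauchy–Schwarz, the second has expectation at most $\beta w/\kappa$. So (8) holds with $D=L+\beta w/\kappa$.

Here $M\le C\ln(2d\kappa)$. Choose $\kappa=C_2d$, with an absolute constant $C_2$ so large that $1/\kappa\le c_0/(4M)$ for all $d\ge1$. Then $\beta w/\kappa$ is at most half of the right side of (9), and $M=O(\ln(2d))$. This proves (i).

**Proof of (ii).** Take $F=A$. In the experiment $(0,0)$, the $L^2$ norm of $\langle u,A(G)\rangle$ is at most $(V+\beta)r\le3Vw$, so we may take $K=3Vw$. Conditioning on $(Y,Y')$ and using (3) gives (8) with $D=\operatorname{bias}(A,T)$. Now $M=O(\ln(2dnV))$, and (9) proves (ii). ∎

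Theorems 1(i) and 2(i) together give the characterization.

**Corollary 1 (The sets that can be protected).** *Let the correct gradients have law $N(g,I_d)$, and let $\ln^2(2d)\le f\le n/4$. For every set of directions $T$,*
$$L^*(T)+r\ \asymp\ \frac{\sqrt f}n\,w+r .$$
*In particular, $T$ can be protected if and only if $w=O(rn/\sqrt f)$.*

Standard width estimates [18] give the following cases, under the same assumptions.

| Unit directions (with their negatives) | Order of $w$ | Can be protected if and only if |
|---|---|---|
| $N\ge2$ vectors at mutual distances at least 1 | $\sqrt{\ln N}$ | $\ln N=O(n^2/f)$ |
| all $s$-sparse vectors | $\sqrt{s\ln(ed/s)}$ | $s\ln(ed/s)=O(n^2/f)$ |
| all rank-one $\sqrt d\times\sqrt d$ matrices | $d^{1/4}$ | $\sqrt d=O(n^2/f)$ |
| all vectors | $\sqrt d$ | $d=O(n^2/f)$ |

## V. An Example: Few Byzantine Workers

We now show that the term $f/\ln(2d)$ in Theorem 2(i) cannot be improved in general.

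**Theorem 3 (The logarithm is necessary).** *Let the correct gradients have law $N(g,I_d)$. For every sufficiently large $d$, there is a finite set of directions $T\subset\mathbb R^d$, with $r\le2$ and $w\ge d^{1/4}/2$, such that*
$$L^*(T)\le C\,\frac{f\,w}{n\ln d}\qquad\text{whenever } f\ge1\text{ and } f\ln^2d\le n\le d^{1/8}.$$

In this range the bound matches Theorem 2(i) for every $f\le\ln^2d$, and $r=o(\beta w)$. So the conclusion of Corollary 1 fails for this set whenever $f=o(\ln^2d)$.

The idea is to use a few coordinates to carry the width, and the remaining ones to store a nonlinear correction to the average.

*Proof.* Let $k=\lfloor\sqrt d\rfloor$, $m=(\ln d)/20$ and $Q=\{\pm k^{-1/2}\}^k$.

**Lemma 4.** *For large $d$, there are Borel maps $\Phi$, defined on the unit ball of $\mathbb R^k$, and $\Psi$, defined on $Q$, with values in $\mathbb R^{d-k}$, such that for all $x,y$*
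$$\|\Psi(y)\|\le d^{-1/2},\qquad\big|\langle\Phi(x),\Psi(y)\rangle-\sin(m\langle x,y\rangle)\big|\le d^{-1/8}.$$

*Proof.* In the Hilbert space $\bigoplus_{j\text{ odd}}(\mathbb R^k)^{\otimes j}$, define
$$\Phi_0(x)=\Big(\sqrt{m^j/j!}\;x^{\otimes j}\Big)_j,\qquad\Psi_0(y)=\Big((-1)^{(j-1)/2}\sqrt{m^j/j!}\;y^{\otimes j}\Big)_j .$$
Their inner product is $\sin(m\langle x,y\rangle)$, and their squared norms are at most $e^m=d^{1/20}$.

We use the Johnson–Lindenstrauss lemma [18] in its inner-product form. For $\nu\ge2$ vectors of norm at most one in a Hilbert space and any integer $N\ge C\ln\nu$, some linear map into $\mathbb R^N$ changes each of their inner products by at most $C\sqrt{(\ln\nu)/N}$.

Take a $(1/d)$-net of the unit ball with at most $(3d)^k$ points. Apply the lemma, after scaling and with $N=d-k$, to the vectors $\Phi_0(x)$ for $x$ in the net and $\Psi_0(y)$ for $y\in Q$. Their inner products change by $O(d^{-1/5}\sqrt{\ln d})$.

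Let $\Psi(y)$ be the image of $\Psi_0(y)$. Let $\Phi(x)$ be the image of $\Phi_0$ at a net point nearest to $x$. This rounding adds an error of at most $m/d$, so the total error is at most $d^{-1/8}$ for large $d$. Finally, multiply $\Psi$ by a small positive number and divide $\Phi$ by the same number. ∎

**The set.** Write vectors of $\mathbb R^d$ as $x=(x',x'')\in\mathbb R^k\times\mathbb R^{d-k}$, and let
$$T=\{\pm(y,\Psi(y)):y\in Q\}.$$
Then $r\le2$. The choice $y=\operatorname{sign}(Z')/\sqrt k$ is independent of $Z''$, and it gives $w\ge\sqrt{2k/\pi}\ge d^{1/4}/2$.

**The rule.** Let $z=(z',z'')$ be the coordinate-wise median of the inputs. Let $x_i$ be the projection of $G_i'$ onto the ball with center $z'$ and radius $6\sqrt k$, and let $\bar x$ be the average of the $x_i$. With $\lambda=12\sqrt k/m$, output
$$A=\Big(\bar x,\ \ z''+\frac\lambda n\sum_i\Phi\Big(\frac{x_i-\bar x}{12\sqrt k}\Big)\Big).$$

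**Its leeway.** The rule commutes with translations, so we may take $g=0$. Fix an attack, a set $H$ of $n-f$ correct workers, and $u=(y,\Psi(y))$. Let $\epsilon=f/n$. For large $d$, the hypothesis on $n$ gives
$$\epsilon m\le1,\qquad\epsilon^2m^3\le1,\qquad\epsilon\lambda\ge\lambda d^{-1/8}\ge d^{1/8}/\ln d. \tag{10}$$

On each coordinate $j$, at least $n/2-f\ge n/4$ workers of $H$ satisfy $|G_{i,j}|\ge|z_j|$. Therefore
$$z_j^2\le\frac4n\sum_{i\in H}G_{i,j}^2. \tag{11}$$
In particular, $\mathbb E\|z'\|^2\le4k$ and $\mathbb E|\langle\Psi(y),z''\rangle|\le2$.

Put $s_i=\langle y,x_i\rangle$ and $\bar s=\langle y,\bar x\rangle$. By Lemma 4 and (10),
$$\mathbb E|\langle u,A\rangle|\le\mathbb E|S|+\epsilon\lambda+2,\qquad\text{where}\quad S=\frac1n\sum_i\Big[\bar s+\lambda\sin\frac{s_i-\bar s}\lambda\Big].$$

Let $\mathcal E$ be the event that $\|G_i'\|\le2\sqrt k$ for all $i\in H$. Gaussian concentration gives $\Pr(\mathcal E^c)\le ne^{-k/2}$. We always have $|S|\le\|z'\|+6\sqrt k+\lambda$, whose $L^2$ norm is $O(\sqrt k)$. Thus $\mathbb E[|S|\mathbf 1_{\mathcal E^c}]\le1$ for large $d$.

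On $\mathcal E$, (11) gives $\|z'\|\le4\sqrt k$. Hence $x_i=G_i'$ for $i\in H$, and $|s_i|\le10\sqrt k\le m\lambda$ for all $i$. With $\zeta=\max_{i\in H}|\langle y,G_i'\rangle|$, it follows that $|\bar s|\le\zeta+\epsilon m\lambda$.

For $i\notin H$, the bracket in $S$ is therefore at most $\zeta+2\lambda$ in absolute value. For $i\in H$, the inequality $|\sin t-t|\le|t|^3/6$ bounds it by
$$\zeta+\frac{(2\zeta+\epsilon m\lambda)^3}{6\lambda^2}\le\zeta+\frac{6\zeta^3}{\lambda^2}+\epsilon^3m^3\lambda .$$
By (10), $|S|\le\zeta+6\zeta^3/\lambda^2+3\epsilon\lambda$ on $\mathcal E$.

The variable $\zeta$ is the largest absolute value of at most $d$ standard Gaussians, so $\mathbb E\zeta^3=O(\ln^{3/2}d)$. Collecting the terms and using (10) once more, we get for large $d$
$$\mathbb E|\langle u,A\rangle|\le4\epsilon\lambda+O(\ln^{3/2}d)\le5\epsilon\lambda\le C\,\frac{fw}{n\ln d}.\qquad∎$$

## VI. Concluding Remarks

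**How far strong resilience extends.** For Gaussian gradients with known covariance, the $d$ axes of [1] can be replaced by any set of unit directions of width $O(n/\sqrt f)$. The slowdown can then be $1-(f/n)^{2f}$, above the target $(n-f)/n$ considered there. Once $f\ge\ln^2(2d)$, no set whose width has larger order can be protected, even by a rule that gives up speed entirely.

**What the attackers need.** The attacks of Section IV are cheap to run. Each Byzantine vector is a linear combination of the key $Y$, the average of the correct gradients and fresh Gaussian noise. The proof shows that one of these attacks succeeds, but it does not say how to select it for a given rule.

**The role of the assumptions.** The lower bound applies to any class of gradient distributions containing the laws $N(g,I_d)$. The upper bounds use the Gaussian model, and Algorithm 1 need not be efficient when $T$ is exponentially large. All the results concern one aggregation step, so they do not limit methods that follow the workers over time [19].

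**Few attackers.** When $f\ll\ln^2d$, our bounds determine $L^*(T)+r$ for an individual set only within a factor of order $\ln d/\sqrt f$. Theorem 3 shows that no better lower bound in terms of the width holds in general. We leave open which finer property of $T$ governs this range.
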